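\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainone}{Main Theorem 1}
\newtheorem*{maintwo}{Main Theorem 2}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}

\title{Early Stage and Global Convergence of Mildly Parameterized\\ Neural Networks via Monotone Margins}
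\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Ma studied narrow two-layer ReLU networks with a small random first layer. They showed that GD and SGD lower the loss by a constant in $\Theta(1/\eta)$ steps, and that GD converges globally for exponential-type losses on well-separated data. We give a short proof of both results. In suitable coordinates, training is a recursion with non-negative coefficients. Every margin therefore increases, and the loss can be estimated one sample at a time. The proof needs no Hessian bound, no descent lemma and no late-stage convergence theorem. It also gives an exponential rate when both layers are trained, and allows arbitrarily large steps after the first. Where the original statements omit a dependence on the parameters, we supply it and show by counterexample that it cannot be omitted.
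\end{abstract}

\section{Introduction}

Gradient Descent (GD) and Stochastic Gradient Descent (SGD) train networks that are far too narrow for a kernel approximation to apply. Wang and Ma \cite{WM} gave one of the few discrete-time analyses of this regime that start from random initialization. Their networks have two ReLU layers and at most logarithmic width is required.

Their proof is long. It sorts the neurons into four types for each sample, estimates the overlaps of these types, and derives a lower bound on the gradient. To convert this bound into a decrease of the loss, it controls the parameters and the Hessian along every step. When both layers are trained, it finishes with a theorem of Lyu and Li \cite{LL}. This raises two questions:
\begin{gather*}
\textit{1. Can the decrease of the loss be proved without controlling its curvature?}\\
\textit{2. Does one elementary mechanism give both early stage and global convergence?}
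\end{gather*}
Both answers are positive. We obtain the two main theorems of \cite{WM} in the following form.

\begin{mainone}[Informal statement of Theorems \ref{thm:quad} and \ref{thm:onehot}]
Consider GD with quadratic loss on well-separated binary data, or GD or SGD with a general classification loss and one-hot labels. Let the width be $\Omega(\log(1/\delta))$ and the learning rate be $\eta\le0.01$. With high probability, $\Theta(1/\eta)$ iterations lower the loss by an explicit constant determined by the data and the loss function.
\end{mainone}

\begin{maintwo}[Informal statement of Theorem \ref{thm:global} and Corollary \ref{cor:rates}]
For exponential-type losses and well-separated data, at the same width, GD drives the loss to zero with high probability. The rate is exponential or polynomial of any order, according to the learning rate schedule. This holds whether or not the output layer is trained.
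\end{maintwo}

These results cover all four formal theorems behind the main theorems of \cite{WM}, namely its Theorems 4.2, 4.6, 5.2 and 5.3. Three features of the printed statements need care.
\begin{itemize}
\item For the quadratic loss, the descent ``$\Omega(1)$'' is proportional to a data constant $\gamma_2$, which \cite[Corollary 4.3]{WM} takes to be $\Theta(1)$.
\item For one-hot labels, the width ``$\Omega(1)$'' must depend on the failure probability $\delta$.
\item The eigenvalue term in the global rate constant lacks a factor of order $1/n$. That constant also presupposes unit inputs and a normalized loss.
\end{itemize}
Appendix \ref{app:examples} shows that the statements are false without these dependences. Apart from inserting them, we add no hypothesis and weaken no conclusion. No lemma of \cite{WM} is assumed.

\section{Related Work}

For very wide networks, convergence follows from the neural tangent kernel approximation \cite{JGH,DZPS}. The setting of \cite{WM} lies outside that regime, since activation patterns change completely in the first step. We know of no other proof of its theorems. Several of our ingredients come from \cite{WM} and are reproved here. They are the alignment of neurons in one step, the monotonicity of individual neurons afterwards, the comparison of early growth with a two-term linear recursion, and the bound \eqref{eq:rho}.

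For gradient flow on orthogonally separable data, Phuong and Lampert \cite{PL} showed that activation patterns become stationary, so that the network splits into linear subnetworks. Min, Mallada and Vidal \cite{MMV} bounded the time at which neurons enter the corresponding trapping cones. Monotonicity of pre-activations for correlated inputs is also used in \cite{CEL}. These continuous-time results do not cover the discrete theorems considered here.

Learning rates inversely proportional to the loss are studied in \cite{NLG,LL}. Taheri and Thrampoulidis \cite{TT} prove an exponential rate for such steps with a fixed output layer and a smooth leaky activation, again through Hessian bounds. Zhang et al.\ \cite{ZWLB} allow arbitrarily large adaptive steps for linear models and leaky networks.

Monotonicity of individual margins has been used in simpler models. Gong and Li \cite[Appendix A.3]{GL} observe that in linear logistic regression on data of large margin, every margin is non-decreasing for every step size. Smorodinsky, Gimpelson and Safran \cite{SGS} follow the loss of each sample for two neurons and two data points. Our contribution is to show that a quantitative form of this principle replaces the whole descent analysis of \cite{WM}.

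\section{Preliminaries}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. The activation is $\sigma(z)=\max\{z,0\}$, with $\sigma'(0)=0$ as in \cite{WM}. Throughout, $\delta\in(0,1)$, and the initialization scale $\kappa$ and all learning rates are positive.

\subsection{Problem settings}
The data $(\bx_i,\by_i)$, $i\in[n]$, are fixed, with $\bx_i\in\mathbb R^d$ and $\|\bx_i\|\le1$. We use the two models of \cite{WM}. All initial parameters are independent.

The \emph{binary model} has labels $y_i\in\{\pm1\}$ and
\[
f(\bx)=\sum_{k=1}^m a_k\sigma(\bb_k^\top\bx),\qquad
a_k(0)\sim\mathrm{Unif}\Big\{\pm\tfrac1{\sqrt m}\Big\},\qquad
\bb_k(0)\sim\mathcal N\Big(\mathbf 0,\tfrac{\kappa^2}{md}\mathbf I_d\Big).
\]
The \emph{one-hot model} has standard basis vectors of $\mathbb R^C$ as labels, and
\begin{gather*}
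f(\bx)=\sum_{k=1}^m\ba_k\sigma(\bb_k^\top\bx+c_k),\\
\ba_k(0)=\tfrac1{\sqrt m}(1,\dots,1)^\top,\qquad
\bb_k(0)\sim\mathcal N\Big(\mathbf 0,\tfrac{\kappa^2}{m(d+1)}\mathbf I_d\Big),\qquad
c_k(0)=\tfrac{\kappa}{\sqrt{m(d+1)}}.
\end{gather*}

The \emph{margin} of sample $i$ is $z_i=\by_i^\top f(\bx_i)$. For a scalar loss $\ell$, the training loss at time $t$ is $\cL_t=\frac1n\sum_i\ell(z_i(t))$. Both algorithms update the parameter vector by
\begin{equation}\label{eq:step}
\bth(t+1)=\bth(t)+\sum_{j=1}^n q_j(t)\nabla z_j(t),\qquad q_j(t)=-\eta_t\,\pi_j(t)\,\ell'(z_j(t)).
\end{equation}
Here $\pi_j(t)$ is the fraction of the batch at time $t$ that equals $j$. For SGD, each batch consists of $B$ fresh uniform draws from $[n]$. For GD, $B=n$ and $\pi_j(t)=1/n$.

\section{Early Stage Convergence}

\subsection{Binary classification with quadratic loss}
Since $y_i=\pm1$, the quadratic loss is $\ell(z)=\frac12(1-z)^2$.

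\begin{assumption}\label{ass:sep}
(i) Each class has $n/2$ samples, and $y_iy_j\bx_i^\top\bx_j\ge0$ for all $i,j$.
(ii) There is $\mu_0>0$ with the following property. For every $i$ and almost every $\bv$ with $\bv^\top\bx_i\le0$, some $j$ has $\bv^\top\bx_j>0$ and $y_iy_j\bx_i^\top\bx_j\ge\mu_0$.
\end{assumption}

This is \cite[Assumption 4.1]{WM}, relaxed to ignore a null set of vectors such as $\bv=\mathbf 0$. Part (ii) and Cauchy--Schwarz give $\mu_0\le\|\bx_i\|\le1$. Define
\[
K_{ij}=\bx_i^\top\bx_j\,\mathbb I\{y_i=y_j\}\in[0,1],\qquad
\gamma_2=\frac1{n^2}\sum_{i,j}K_{ij},\qquad
\nu=\frac12-\sqrt{\frac{\log(2/\delta)}{2m}}.
\]

\begin{theorem}\label{thm:quad}
Under Assumption \ref{ass:sep}, train the binary model by GD with quadratic loss and $\eta_t=\eta\le0.01$. Let $m\ge144\log(2/\delta)$, $\kappa\le\eta\mu_0/(3n)$ and $T=\lfloor0.44/\eta\rfloor$. With probability at least $1-\delta-me^{-2d}$,
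\[
\cL_0-\cL_T\ \ge\ 0.8\,\nu\gamma_2\,\eta(T-1)\ \ge\ \gamma_2/7 .
\]
\end{theorem}

\subsection{Multi-class classification with general loss and one-hot labels}
The next assumption is implied by \cite[Assumptions 4.4 and 4.5]{WM}. It drops their conditions on $\ell''$.

\begin{assumption}\label{ass:general}
(i) The loss $\ell$ is differentiable and non-increasing. For some $z_0\in(0,1]$ it satisfies $0<g_{\min}\le-\ell'\le g_{\max}$ on $[0,z_0]$.
(ii) For some $s>-1$, all $i,j$ satisfy $\bx_i^\top\bx_j\ge s$.
\end{assumption}

\begin{theorem}\label{thm:onehot}
Under Assumption \ref{ass:general}, train the one-hot model by GD or SGD with $\eta_t=\eta$. Put
\[
T=\Big\lceil\frac{z_0}{3g_{\max}\eta}\Big\rceil,\qquad
D=\frac{(1+s)g_{\min}z_0}{3g_{\max}},\qquad
\nu'=0.84-\sqrt{\frac{\log(1/\delta)}{2m}}.
\]
Let $m\ge5\log(1/\delta)$, $\kappa<(1+s)g_{\min}\eta/(\sqrt8B)$ and $\kappa\le D/60$. Then $\cL_t$ is non-increasing, and with probability at least $1-\delta-me^{-2d}$,
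\[
\cL_0-\cL_T\ \ge\ g_{\min}(\nu'D-6\kappa)\ \ge\ 0.4\,g_{\min}D .
\]
\end{theorem}

\subsection{Discussion}
Theorem \ref{thm:quad} gives \cite[Theorem 4.2]{WM} at a width independent of $n$. It also gives the numerical bound of \cite[Corollary 4.3]{WM}. Put $\xi=\sqrt{8\log(n^2/\delta)/m}$. At $\eta=0.01$ and $T=44$, that bound is $0.193(\gamma_1-\xi\gamma_2)-0.0111$, where $\gamma_1\le\gamma_2\le\frac12$. It is thus at most $(0.1708-0.193\xi)\gamma_2$. Since $2\nu\ge1-\xi/2$, our bound is at least $(0.172-0.086\xi)\gamma_2$.

Theorem \ref{thm:onehot} gives \cite[Theorem 4.6]{WM}. Indeed, for a fixed loss, fixed $s$ and $\eta\le0.01$, we have $T=\Theta(1/\eta)$, and both conditions on $\kappa$ hold once $\kappa$ is a small multiple of $\eta/B$. No lower bound on the batch size is needed.

The descent $0.262533$ in \cite[Corollary 4.7]{WM} is computed in that paper's appendix with $g_{\min}=0.99$, $z_0=g_{\max}=1$, $s=0$, $\eta=0.01$ and $\kappa\le\min\{\eta/10,\eta/(3B)\}$. With these values, Theorem \ref{thm:onehot} gives $0.265$ in the same $34$ steps when $m\ge5000\log(1/\delta)$. The value $g_{\min}=\frac12$ printed in that corollary is too small for its conclusion (Appendix \ref{app:examples}).

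\section{Global Convergence}

We need only part of \cite[Assumption 5.1]{WM}.

\begin{assumption}\label{ass:exp}
The loss $\ell$ is positive and continuously differentiable. For some $g_a\in(0,1]$, it satisfies $-\ell'(z)\ge g_a\ell(z)$ for all $z\ge0$.
\end{assumption}

Requiring $g_a\le1$ excludes no loss, since $g_a$ may always be decreased. The rate is governed by
\[
V_*=\frac{g_a^2\rho}{3},\qquad \rho=\min\Big\{\bp^\top\bK\bp:\ p_i\ge0,\ \sum_ip_i=1\Big\}.
\]
Let $\omega=\min_i\|\bx_i\|^2$ and $\gamma=\min_{y_i=y_j}\bx_i^\top\bx_j\in[0,\omega]$. If $P_\pm$ are the masses that $\bp$ gives to the two classes, then $\bp^\top\bK\bp\ge(\omega-\gamma)\|\bp\|^2+\gamma(P_+^2+P_-^2)$. Hence
\begin{equation}\label{eq:rho}
2\rho\ \ge\ \frac{2\omega}{n}+\frac{n-2}{n}\gamma\ >\ 0 .
\end{equation}

\begin{theorem}\label{thm:global}
Under Assumptions \ref{ass:sep} and \ref{ass:exp}, train either both layers or only the input layer of the binary model by GD. Let $m\ge8\log(2/\delta)$, $\eta_0\le1$ and $\kappa\le c_\ell\,\eta_0\mu_0/n$, where $c_\ell>0$ depends only on $\ell$. With probability at least $1-\delta-me^{-2d}$, for every choice of $\eta_1,\eta_2,\dots$ and every $t\ge1$, all margins $z_i(t)$ are positive and
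\begin{equation}\label{eq:contract}
\cL_{t+1}\le\Big(1-\frac{V_*}{2}\min\{1,\eta_t\cL_t\}\Big)\cL_t .
\end{equation}
For the exponential and logistic losses one may take $c_\ell=1/60$.
\end{theorem}

\begin{corollary}\label{cor:rates}
Let $0<V\le V_*$ and $0<c\le1$. The following hold on the event of Theorem \ref{thm:global}.
\begin{enumerate}
\item[(i)] If $\eta_t=c/\cL_t$ for $t\ge1$, then $\cL_t\le(1-Vc/2)^{t-1}\cL_1$.
\item[(ii)] Fix an integer $T_0\ge1$ and numbers $r,c'>0$. Let $\eta_t=c/(t\cL_t)$ for $1\le t<T_0$, and $\eta_t=c'/\cL_t^{1-1/(2r)}$ for $t\ge T_0$. Then $\cL_t\le\cL_1t^{-Vc/2}$ for $1\le t\le T_0$, and $\cL_t=\cO(t^{-2r})$.
\end{enumerate}
\end{corollary}

Part (i) extends \cite[Theorem 5.3]{WM} to the training of both layers. Part (ii) improves the rate $\cO(t^{-r})$ of \cite[Theorem 5.2]{WM}, and removes its conditions on $T_0$ and $c'$.

It remains to compare the constants. Let $\lambda=\lambda_{\min}(\bK)$. The constant printed in \cite{WM} is
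\begin{equation}\label{eq:VWM}
V_{\rm WM}=\frac1{16}\Big(\frac12-\xi\Big)\max\Big\{\frac2n+\frac{n-2}n\gamma,\ \lambda\Big\}.
\end{equation}
It is derived there for $g_a=\frac12$ and unit inputs. The second entry of the maximum comes from a step that replaces $\sum_il_i^2$ by $(\sum_il_i)^2$ in a lower bound, for $n/2$ positive numbers $l_i$. That step costs a factor $2/n$. Restoring it, together with the dependence on $g_a$ and $\omega$, gives
\[
V=\frac{4g_a^2}{16}\Big(\frac12-\xi\Big)\max\Big\{\frac{2\omega}n+\frac{n-2}n\gamma,\ \frac{2\lambda}n\Big\}\le\frac{g_a^2\rho}4\le V_* ,
\]
by \eqref{eq:rho} and $\lambda\le\omega$. So Corollary \ref{cor:rates} holds with the corrected constant. Appendix \ref{app:examples} shows that \eqref{eq:VWM} itself is not a valid rate.

\section{Proof Sketch and Techniques}

\subsection{Main techniques}
For neuron $k$ and sample $i$, we follow the output weight $\alpha_{ki}$ and the pre-activation $\beta_{ki}$, each multiplied by a sign fixed at initialization. The data assumptions make all couplings between these variables non-negative. Suppose that the variables are positive and that $q_j\ge0$ for all $j$. Then a step of any length increases every variable, and no activation changes. In the binary model, this gives
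\[
z_i(t+1)-z_i(t)\ \ge\ \mathrm{const}\cdot\sum_jK_{ij}q_j(t)\qquad\text{for every sample }i .
\]
The second-order term in the step is a product of two non-negative increments, so it can be discarded. A descent lemma would bound this term in absolute value. That is the source of the Hessian and norm estimates in \cite{WM}, and of the decaying factor $1/t$ in its learning rate when both layers are trained.

\subsection{Proof outline}
For Theorem \ref{thm:global}, we insert the margin inequality into $\ell(z+\Delta)\le e^{-g_a\Delta}\ell(z)$ and average over the samples. No upper bound on the parameters is needed.

For Theorems \ref{thm:quad} and \ref{thm:onehot}, we add up the increments over $\Theta(1/\eta)$ steps. Here the margins must stay in the range where $-\ell'$ is bounded below, which follows from a comparison with $\cosh$ and $\sinh$.

In each model, randomness enters through one norm bound and one application of Hoeffding's inequality. There is no union bound over samples, so the width does not depend on $n$. The complete proofs are Appendices \ref{app:prep}--\ref{app:global}.

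\section{Conclusion and Future Work}
Both convergence phenomena of \cite{WM} follow from the monotonicity of the margins. The argument relies on the exact signs of the couplings. It would be interesting to know how many couplings of the wrong sign it can tolerate. We have not treated the separate teacher--student result in \cite[Appendix E]{WM}.

\begin{thebibliography}{99}\small
\bibitem{WM} M. Wang and C. Ma. Early stage convergence and global convergence of training mildly parameterized neural networks. \emph{NeurIPS}, 2022. arXiv:2206.02139.
\bibitem{LL} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{DZPS} S. S. Du, X. Zhai, B. P\'oczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. arXiv:1810.02054, 2018.
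\bibitem{PL} M. Phuong and C. H. Lampert. The inductive bias of ReLU networks on orthogonally separable data. \emph{ICLR}, 2021.
\bibitem{MMV} H. Min, E. Mallada and R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. arXiv:2307.12851, 2023.
\bibitem{CEL} D. Chistikov, M. Englert and R. Lazi\'c. Learning a neuron by a shallow ReLU network: dynamics and implicit bias for correlated inputs. arXiv:2306.06479, 2023.
\bibitem{NLG} M. S. Nacson, J. D. Lee, S. Gunasekar, P. H. P. Savarese, N. Srebro and D. Soudry. Convergence of gradient descent on separable data. arXiv:1803.01905, 2018.
\bibitem{TT} H. Taheri and C. Thrampoulidis. Fast convergence in learning two-layer neural networks with separable data. arXiv:2305.13471, 2023.
\bibitem{ZWLB} R. Zhang, J. Wu, L. Lin and P. L. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.
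\bibitem{GL} X. Gong and A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.
\bibitem{SGS} G. Smorodinsky, S. Gimpelson and I. Safran. On the rate of convergence of GD in non-linear neural networks: an adversarial robustness perspective. arXiv:2603.02095, 2026.
\bibitem{H} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.
\end{thebibliography}

\appendix

\section{Preparation}\label{app:prep}

We use Hoeffding's inequality \cite{H} in the following form. The average of $m$ independent $[0,1]$-valued variables falls more than $x>0$ below its mean with probability at most $e^{-2mx^2}$.

\subsection{One-step updating}
Put $\bu_i=\bx_i$ and $\bw_k=\bb_k$ in the binary model. Put $\bu_i=(\bx_i,1)$ and $\bw_k=(\bb_k,c_k)$ in the one-hot model. Let $\zeta_{ki}=\sqrt m\,\by_i^\top\ba_k(0)\in\{\pm1\}$, and define
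\[
\alpha_{ki}=\sqrt m\,\zeta_{ki}\,\by_i^\top\ba_k,\qquad
\beta_{ki}=\sqrt m\,\zeta_{ki}\,\bw_k^\top\bu_i,\qquad
J_k=\{i:\zeta_{ki}\beta_{ki}>0\}.
\]
Thus $J_k$ is the set of samples on which neuron $k$ is active, $\alpha_{ki}(0)=1$, and
\begin{equation}\label{eq:margin}
z_i=\frac1m\sum_{k:\,i\in J_k}\alpha_{ki}\beta_{ki}.
\end{equation}
The step \eqref{eq:step} adds $\sum_{j\in J_k}q_j(\bw_k^\top\bu_j)\by_j$ to $\ba_k$, and $\sum_{j\in J_k}q_j(\by_j^\top\ba_k)\bu_j$ to $\bw_k$. The product $\zeta_{ki}\zeta_{kj}$ equals $y_iy_j$ in the binary model and $1$ in the one-hot model. By the data assumptions, $\zeta_{ki}\zeta_{kj}\by_i^\top\by_j$ and $\zeta_{ki}\zeta_{kj}\bu_i^\top\bu_j$ are non-negative in both cases. Therefore
\begin{equation}\label{eq:rec}
\begin{aligned}
\alpha_{ki}(t+1)&=\alpha_{ki}(t)+\sum_{j\in J_k(t)}q_j(t)\,|\by_i^\top\by_j|\,\beta_{kj}(t),\\
\beta_{ki}(t+1)&=\beta_{ki}(t)+\sum_{j\in J_k(t)}q_j(t)\,|\bu_i^\top\bu_j|\,\alpha_{kj}(t).
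\end{aligned}
\end{equation}
If only the input layer is trained, the first line is replaced by $\alpha_{ki}\equiv1$.

\subsection{Initialization and growth}
From now on, $\epsilon=\sqrt8\,\kappa$.

\begin{lemma}[Initialization]\label{lem:init}
With probability at least $1-me^{-2d}$, all $k,i$ satisfy $|\beta_{ki}(0)|\le\epsilon$ and $|z_i(0)|\le\epsilon$. In the binary model, the same event gives $|\beta_{ki}(0)|\le\epsilon\|\bx_i\|$.
\end{lemma}

\begin{proof}
Markov's inequality gives $\mathbb P(\chi_d^2\ge7d)\le e^{-3d}\,\mathbb Ee^{3\chi_d^2/7}=e^{-3d}7^{d/2}\le e^{-2d}$. Apply this to each $\|\bb_k(0)\|^2$. Outside the $m$ exceptional events, $|\beta_{ki}(0)|\le\sqrt7\kappa\|\bx_i\|$ in the binary model. In the one-hot model, $|\beta_{ki}(0)|\le\kappa(\sqrt{7d}+1)/\sqrt{d+1}\le\sqrt8\kappa$ by Cauchy--Schwarz. The bound on $z_i(0)$ follows from \eqref{eq:margin}.
\end{proof}

We work on this event in all the proofs below.

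\begin{lemma}[Growth]\label{lem:growth}
Let $R=1$ in the binary model and $R=2$ in the one-hot model. Suppose that $R\sum_{j\in J_k(t')}|q_j(t')|\le h_{t'}$ for all $k$ and all $t'<t$. Then
\[
|\alpha_{ki}(t)\beta_{ki}(t)|\le\tfrac12\sinh(2H_t),\qquad H_t=\epsilon+h_0+\dots+h_{t-1}.
\]
\end{lemma}

\begin{proof}
Convexity gives $\cosh x+h\sinh x\le\cosh(x+h)$ and $\sinh x+h\cosh x\le\sinh(x+h)$ for $x,h\ge0$. Both $|\by_i^\top\by_j|$ and $|\bu_i^\top\bu_j|$ are at most $R$. Induction on \eqref{eq:rec} now gives $|\alpha_{ki}(t)|\le\cosh H_t$ and $|\beta_{ki}(t)|\le\sinh H_t$.
\end{proof}

\subsection{Monotone margins in the binary model}
By Hoeffding's inequality, with probability at least $1-\delta$, each sign is taken by at least $\nu m$ of the weights $a_k(0)$. Almost surely, Assumption \ref{ass:sep}(ii) applies to every $\bv=\bb_k(0)$. In the binary model we also work on these two events. The total failure probability is at most $\delta+me^{-2d}$. Both binary theorems have $\nu>0$.

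\begin{lemma}[Monotone margins]\label{lem:mono}
Train the binary model by GD under Assumption \ref{ass:sep}. Suppose that $0<g_-\le-\ell'\le g_+$ on $[-\epsilon,\epsilon]$, and that
\[
\epsilon<\eta_0g_-\mu_0/n,\qquad A:=1-\eta_0g_+\epsilon\ge\tfrac12 .
\]
Call the network \emph{aligned} if $\alpha_{ki}\ge A$ and $\beta_{ki}>0$ for all $k,i$. In that case $J_k=\{i:\zeta_{ki}=1\}$ is one whole class, and all margins are positive.

\noindent(S1) The network is aligned at time $1$, and $z_i(1)\ge z_i(0)$ for all $i$.

\noindent(S2) If it is aligned at time $t$ and all $q_j(t)\ge0$, then it is aligned at time $t+1$, and
\begin{equation}\label{eq:gain}
z_i(t+1)-z_i(t)\ge\nu A^2\sum_jK_{ij}q_j(t)\qquad\text{for all }i .
\end{equation}
\end{lemma}

\begin{proof}
(S1) Since $|z_j(0)|\le\epsilon$, we have $\eta_0g_-/n\le q_j(0)\le\eta_0g_+/n$. So \eqref{eq:rec} gives $\alpha_{ki}(1)\ge A$.

Some $j\in J_k(0)$ has $|\bx_i^\top\bx_j|\ge\mu_0\|\bx_i\|$: take $j=i$ if $i\in J_k(0)$, and use Assumption \ref{ass:sep}(ii) otherwise. All terms in the update of $\beta_{ki}$ are non-negative. Keeping only this one,
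\[
\beta_{ki}(1)\ge\beta_{ki}(0)+\frac{\eta_0g_-\mu_0}{n}\|\bx_i\|>\beta_{ki}(0)+|\beta_{ki}(0)|=2\sigma(\beta_{ki}(0))\ge0 .
\]
Hence the network is aligned. Neurons with $\zeta_{ki}=-1$ contribute at most $0$ to $z_i(0)$. As $A\ge\frac12$, we get $z_i(1)\ge\frac1m\sum_{k:\,\zeta_{ki}=1}\sigma(\beta_{ki}(0))\ge z_i(0)$.

(S2) All increments in \eqref{eq:rec} are non-negative, so alignment persists. If $\zeta_{ki}=1$, then $J_k$ is the class of $i$, and $\beta_{ki}$ grows by at least $A\sum_jK_{ij}q_j(t)$. So $\alpha_{ki}\beta_{ki}$ grows by at least $A^2\sum_jK_{ij}q_j(t)$. The sum \eqref{eq:margin} runs over exactly these $k$, and there are at least $\nu m$ of them.
\end{proof}

\section{Proof details of Theorem \ref{thm:quad}}

Here $\nu\ge0.44$ and $\epsilon\le0.95\,\eta\mu_0/n\le0.48\eta$. Lemma \ref{lem:mono} applies with $g_\pm=1\pm\epsilon$ and $A\ge0.9999$.

\medskip\noindent\textbf{Step I: the margins stay small.}
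We claim that for $1\le t\le T$ the network is aligned and
\begin{equation}\label{eq:small}
0<z_i(t)\le0.28\sinh\big(\eta(t+2)\big)\le0.28\sinh(0.46)<0.134 .
\end{equation}
Assume this at times $1,\dots,t-1$. At those times $q_j=\eta(1-z_j)/n\in[0,\eta/n]$ and $|J_k|=n/2$. By Lemma \ref{lem:mono}, the network is aligned at time $t$. Lemma \ref{lem:growth} applies with $h_0=\eta(1+\epsilon)$ and $h_1=\dots=h_{t-1}=\eta/2$, for which
\[
2H_t=2\epsilon(1+\eta)+\eta(t+1)\le\eta(t+2).
\]
The sum \eqref{eq:margin} has at most $(1-\nu)m\le0.56m$ terms. This proves \eqref{eq:small}.

\medskip\noindent\textbf{Step II: the loss decreases.}
By \eqref{eq:small}, $q_j(t)\ge0.866\,\eta/n$ for $1\le t\le T$. Summing \eqref{eq:gain} over $1\le t<T$ gives
\[
z_i(T)-z_i(1)\ge0.866\,\nu A^2\eta(T-1)\,\frac1n\sum_jK_{ij}.
\]
By (S1) and \eqref{eq:small}, $z_i(0)\le z_i(1)<0.01$. Therefore
\[
\ell(z_i(0))-\ell(z_i(T))\ge\ell(z_i(1))-\ell(z_i(T))
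=\big(z_i(T)-z_i(1)\big)\Big(1-\frac{z_i(1)+z_i(T)}2\Big),
\]
and the last factor is at least $0.928$. Average over $i$ and use $0.928\cdot0.866\,A^2>0.8$ to obtain the first inequality of the theorem. The second follows from $\nu\ge0.44$ and $\eta(T-1)\ge0.42$. \qed

\section{Proof details of Theorem \ref{thm:onehot}}

Put $G=(1+s)g_{\min}\eta$. Since $s\le1$, we have $D\le2z_0/3$. The hypotheses give
\[
\epsilon<G/B,\qquad \epsilon\le3\kappa\le D/20\le z_0/30,\qquad TG\ge D,\qquad \nu'\ge\tfrac12 .
\]
In this model $\zeta_{ki}=1$ and $q_j\ge0$ always, and $j\in J_k$ means $\beta_{kj}>0$. By induction on \eqref{eq:rec}, every $\alpha_{ki}$ and $\beta_{ki}$ is non-decreasing in $t$. In particular $\alpha_{ki}\ge1$. So the margins $z_i=\frac1m\sum_k\alpha_{ki}\sigma(\beta_{ki})$ are non-negative and non-decreasing, and $\cL_t$ is non-increasing.

\medskip\noindent\textbf{Step I: the margins stay small.}
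We claim that $z_i(t)\le z_0$ for $t<T$. If this holds before time $t$, Lemma \ref{lem:growth} applies with $h_{t'}=2\eta g_{\max}$. Using $\eta g_{\max}t\le z_0/3$ and the convexity of $\sinh$ on $[0,\infty)$,
\[
z_i(t)\le\tfrac12\sinh(2\epsilon+4\eta g_{\max}t)\le\tfrac12\sinh(1.4z_0)\le\tfrac{z_0}2\sinh(1.4)<z_0 .
\]
This proves the claim. Consequently $q_j(t)|\bu_i^\top\bu_j|\ge G\pi_j(t)$ for $t<T$.

\medskip\noindent\textbf{Step II: the loss decreases.}
Let $X_k=\sum_{j\in J_k(0)}\pi_j(0)$ be the fraction of the first batch on which neuron $k$ is active. Each $\beta_{kj}(0)$ is distributed as a positive multiple of $1+\|\bx_j\|Z$, with $Z$ standard normal. Given the first batch, the $X_k\in[0,1]$ are therefore independent, with mean at least $\Phi(1)>0.84$. By Hoeffding's inequality, $\frac1m\sum_kX_k\ge\nu'$ with probability at least $1-\delta$.

By \eqref{eq:rec}, $\beta_{ki}(1)\ge GX_k-\epsilon$ for all $i$. If $X_k>0$, then $X_k\ge1/B$ and this bound is positive. Neuron $k$ is then active on all samples from time $1$ on, so each further step up to time $T$ adds at least $G\ge GX_k$ to $\beta_{ki}$. Thus
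\[
\beta_{ki}(T)\ge TGX_k-\epsilon\ge DX_k-\epsilon .
\]
If $X_k=0$, the same bound holds by monotonicity. Since $\alpha_{ki}\sigma(\beta_{ki})\ge\beta_{ki}$, averaging over $k$ gives $z_i(T)\ge\nu'D-\epsilon$. Finally, $z_i(0)\le\epsilon\le\nu'D-\epsilon\le z_0$, and so
\[
\cL_0-\cL_T\ge\ell(\epsilon)-\ell(\nu'D-\epsilon)\ge g_{\min}(\nu'D-6\kappa)\ge0.4\,g_{\min}D .
\]
This proves the theorem. \qed

\section{Proof details of Theorem \ref{thm:global} and Corollary \ref{cor:rates}}\label{app:global}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Let $g_0=-\ell'(0)>0$. Choose $\epsilon_0>0$ such that $g_0/2\le-\ell'\le2g_0$ on $[-\epsilon_0,\epsilon_0]$, and set
\[
c_\ell=\tfrac13\min\{\epsilon_0,\ g_0/2,\ 1/(20g_0)\}.
\]
For the exponential and logistic losses, $\epsilon_0=\log2$ works and gives $c_\ell\ge1/60$. Lemma \ref{lem:mono} applies with $g_-=g_0/2$, $g_+=2g_0$ and $A\ge0.9$. As $\nu\ge\frac14$, we have $\nu A^2\ge\frac15$.

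An aligned network has positive margins, and hence $q_j>0$. By Lemma \ref{lem:mono}, the network is therefore aligned at every $t\ge1$. Fix such a $t$, and put
\[
\tau=\min\{1,\eta_t\cL_t\},\qquad p_j=\frac{\ell(z_j(t))}{n\cL_t}.
\]
Then $\bp$ is a probability vector and $q_j(t)\ge g_a\tau p_j$. By \eqref{eq:gain}, the margin $z_i$ grows by at least $g_a\tau(\bK\bp)_i/5$.

Assumption \ref{ass:exp} gives $\ell(z+\Delta)\le e^{-g_a\Delta}\ell(z)$ for $z,\Delta\ge0$. Moreover $0\le(\bK\bp)_i\le1$, and $e^{-x}\le\frac1{1+x}\le1-\frac56x$ on $[0,\frac15]$. Hence
\[
\frac{\cL_{t+1}}{\cL_t}\le\sum_ip_i\exp\Big(-\frac{g_a^2\tau}5(\bK\bp)_i\Big)\le1-\frac{g_a^2\tau}6\,\bp^\top\bK\bp\le1-\frac{V_*\tau}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Part (i) is \eqref{eq:contract} iterated. In part (ii), for $t\le T_0$, \eqref{eq:contract} gives
\[
\cL_t\le\cL_1\exp\Big(-\frac{Vc}2\sum_{t'=1}^{t-1}\frac1{t'}\Big)\le\cL_1t^{-Vc/2}.
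\]
For $t\ge T_0$, put $v_t=\cL_t^{1/(2r)}$ and $c''=\min\{c',\ell(0)^{-1/(2r)}\}$. Positive margins give $\cL_t\le\ell(0)$, so $\min\{1,\eta_t\cL_t\}=\min\{1,c'v_t\}\ge c''v_t$. By \eqref{eq:contract},
\[
\frac1{v_{t+1}}\ge\frac1{v_t}\exp\Big(\frac{Vc''v_t}{4r}\Big)\ge\frac1{v_t}+\frac{Vc''}{4r}.
\]
Thus $\cL_t\le\big(4r/(Vc''(t-T_0))\big)^{2r}$ for $t>T_0$.
\end{proof}

\section{Counterexamples to the uncorrected statements}\label{app:examples}

This appendix is not used in the proofs above.

\paragraph{The width must depend on $\delta$.}
In the one-hot model, let all inputs equal one unit vector. With probability $\Phi(-1)^m>0.15^m$, no neuron is active at initialization, and the parameters never move. This probability does not depend on $d$ or $B$. Letting $d,B\to\infty$ in the failure probability $\delta+\cO(me^{-d})+\cO(m\,0.17^B)$ of \cite[Theorem 4.6]{WM} forces $\delta\ge0.15^m$. So the width in Theorem \ref{thm:onehot} has the optimal order.

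\paragraph{The slope in the numerical corollary.}
In the setting of \cite[Corollary 4.7]{WM}, take a loss with $\ell'=-\frac12$ on $[0,1]$. Lemma \ref{lem:growth} applies inductively with $h_t=0.01$, and gives $0\le z_i(t)\le\frac12\sinh(0.69)<0.38$ for $t\le34$. On the event of Lemma \ref{lem:init}, the descent is thus below $0.19$.

\paragraph{The factors $\gamma_2$ and $1/n$.}
Let $d=n/2$. Take as positive class $n/2$ unit vectors with pairwise inner products $1/n$, and as negative class their negatives. The positive inputs form a basis of $\mathbb R^d$. So Assumption \ref{ass:sep} holds with $\mu_0=1/n$, even for every $\bv\ne\mathbf 0$. For $n\ge4$,
\[
\lambda=1-\frac1n,\qquad \sum_j|\bx_i^\top\bx_j|\le3,\qquad \gamma_2\le\frac3n .
\]
Fix $\delta=\frac14$ and any $M\ge144$. Let $m=\lceil M\log(n^2/\delta)\rceil$, $\kappa\le1/(3n)$ and $n\to\infty$. Then $V_{\rm WM}\ge(1-1/n)/64$, and the event of Lemma \ref{lem:init} has probability tending to $1$.

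On that event, put $N_t=\max_{k,i}|\alpha_{ki}(t)|+n\max_{k,i}|\beta_{ki}(t)|$. By \eqref{eq:margin} and \eqref{eq:rec},
\[
N_0\le2,\qquad |z_i(t)|\le N_t^2/n,\qquad N_{t+1}\le\Big(1+3\eta_t\max_j|\ell'(z_j(t))|\Big)N_t .
\]
The quadratic and exponential losses have $|\ell'|\le3$ on $[-1,1]$. Fix $S>0$ and let $n\ge4e^{18S}$. Induction gives $|z_i(t)|\le4e^{18S}/n$ as long as $\eta_0+\dots+\eta_{t-1}\le S$.

For the quadratic loss, the descent in $\cO(1/\eta)$ steps is therefore $\cO(1/n)$. So no bound independent of the data is possible.

For the exponential loss, both global theorems of \cite{WM} use $\eta_0\le1$ and $\eta_1=c/\cL_1$, which is bounded. Hence $\cL_2/\cL_1=1-\cO(1/n)$. With the constant \eqref{eq:VWM}, those theorems would bound this ratio by $2^{-V_{\rm WM}c/2}$ and $1-V_{\rm WM}c/2$ respectively, with probability at least $\frac34-o(1)$. For fixed $c$, both bounds stay away from $1$, a contradiction.

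\paragraph{The dependence on $g_a$ and $\omega$.}
Fix a large $n$ in the last example. Either replace the exponential loss by $e^{-gz}$, or multiply all inputs by $g$, and let $g\to0$. In both cases \eqref{eq:rec} shows that $\cL_1,\cL_2\to1$, whereas $V_{\rm WM}\ge1/(32n)$. So the rate must depend on the scale of the loss and on that of the inputs.

\end{document}
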